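# The Price of General Fairness on Every Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** General fairness, introduced by Oneto, Donini and Pontil, cuts a continuous label into bins and asks that, within each bin, all groups be predicted correctly equally often. Its guarantees refer to one grid, chosen by the user. We study the cost of making them independent of this choice, for the square loss and for groups with smooth positive label densities on $[0,1]$. Models are randomized and real-valued. The feature is the label plus independent symmetric noise of small scale $\tau$, with a density and finite variance.

On a single grid, a model that sees the group can be exactly fair with risk of the optimal order $\tau^2$. In contrast, unfairness below a small multiple of $\tau$ on every grid forces risk of order at least $\tau$, unless the curve traced by the groups' distribution functions lies on a conic. For Laplace noise, both this bound and the exception are sharp. If three of the densities have a Wronskian that is not identically zero, the best group-blind model with unfairness $\epsilon\le c\tau$ on every grid has risk of order $\min\{1,\tau^3/\epsilon^2\}$. Exact fairness then costs constant risk, however small the noise.

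## 1 Introduction

Many fairness criteria were designed for classification, and a common way to apply them to regression is to discretize the label. In the framework of Oneto, Donini and Pontil [9], the user prescribes a grid of label bins. A model is *general fair* if, for each bin, the probability of predicting that bin when it is the correct one does not depend on the group. They give risk and fairness bounds for empirical risk minimization under constraints of this form, for the prescribed grid.

The dependence on the grid matters in practice. Suppose that a predictor of exam marks is certified as fair on five grade bands. A tutoring service merges the two lowest bands, and a scholarship office merges the three highest. The certificate covers neither use. A natural improvement of [9] would therefore be a single accurate model that is fair on whichever grid is used later.

We show that this improvement is in general impossible, and we measure by how much. Our lower bounds hold at the population level, so they apply to every model class, algorithm and sample size. Throughout, the label densities are smooth and positive on $[0,1]$, and the risk is the mean squared error.

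**Contributions.** First, we prove an inequality that holds for arbitrary features. Take a grid satisfying a geometric nondegeneracy condition, which five bins can already meet. If a model stays fair when adjacent bins are merged, then its probability of being on the wrong side of a certain threshold is at most a constant times its *squared* error. When the feature is the label plus independent noise of scale $\tau$, this raises the risk from order $\tau^2$ to order at least $\tau$. Such a grid exists unless the groups' distribution functions trace a conic.

Second, we prove a stronger bound for models that satisfy equalized odds, assuming that three of the densities have a nonzero Wronskian at some point. In the noisy-feature setting, unfairness $\epsilon\le c\tau$ on every grid then requires risk of order at least $\min\{1,\tau^3/\epsilon^2\}$.

Third, we construct models that match these bounds. The second bound is attained for every symmetric noise with a density and finite variance. For Laplace noise, the first is attained with exact fairness, and conics do allow risk of order $\tau^2$. The constructions are randomized, use the known densities, and may predict outside $[0,1]$, which counts as a miss.

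**Paper Organization.** Section 2 reviews earlier work. Section 3 gives the definitions and the two lower bounds. Section 4 contains the constructions and the resulting rates. Section 5 presents examples and examines the convex relaxations of [9], and Section 6 concludes.

## 2 Related works

General fairness [9] extends the framework of Donini et al. [4], and for binary labels it reduces to equalized odds [6]. To our knowledge, the cost of satisfying it on all grids has not been studied. Kearns et al. [7] consider a different kind of uniformity, over subgroups of the population.

The classical impossibility theorems [2, 8] show that calibration conflicts with equal error rates when base rates differ. Among results of this type, the closest in form to our first bound is due to Pleiss et al. [10]. They show that calibration and two distinct equal-cost constraints force perfect prediction, and they give an approximate version. Elzayn and Goldin [5] relate calibration and balance for non-binary outcomes. Smola and Smola [11] show that finite lists of criteria cannot certify fairness, and that dense lists lead back to the classical incompatibilities. Our first bound involves no calibration. It concerns one criterion, applied to coarsenings of one grid.

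Binned error rates can differ merely because groups are distributed differently inside a bin. This is akin to the problem of infra-marginality [3]. We determine when a model can compensate for the effect, and at what price.

Our main geometric tool comes from rigidity theory. Bolker and Roth [1] and Whiteley [13] described the infinitesimal motions of complete bipartite frameworks in terms of conics and quadrics through the joints. The planar case of Lemma 3.3 is their conic criterion with the velocities rotated by a right angle, and we include a proof of the version we need. Lemma 4.3 adapts the standard deconvolution formula for Laplace noise (see, e.g., [12]) to an interval.

## 3 Fairness Constraints on Every Grid

We fix notation in Section 3.1 and define the fairness measure in Section 3.2. The lower bounds in Sections 3.3 and 3.4 make no assumption on the features.

### 3.1 Setting

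Let $y\in[0,1]$ be the label and $s\in\{1,\dots,Q\}$ the group, where $Q\ge2$ and each group has positive probability. If the sensitive attribute is continuous, $s$ is its bin. We assume that, given $s=q$, the label has a positive density $p_q\in C^\infty[0,1]$. Write
$$p=(p_1,\dots,p_Q),\qquad F(t)=\int_0^tp,\qquad \Delta(a,b)=F(b)-F(a),\qquad \ell=b-a .$$
We will use the trapezoid formula
$$\Delta=\tfrac{\ell}{2}\big(p(a)+p(b)\big)+\ell^3e(a,b),\qquad e(a,b)=-\tfrac12\int_0^1\theta(1-\theta)\,p''(a+\theta\ell)\,d\theta. \tag{3.1}$$
The function $e$ is smooth and symmetric on $[0,1]^2$, and $e(a,a)=-p''(a)/12$.

We call $F:[0,1]\to\mathbb R^Q$ the *label curve*. A *conic* is the zero set, within an affine plane, of a nonzero polynomial of degree at most two on that plane. We say that the label curve is

- *conic* if it lies on a conic;
- *convex* if it lies in a plane and $p(t),p'(t)$ are linearly independent for every $t$;
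- *twisted* if $p(t),p'(t),p''(t)$ are linearly independent for some $t$.

For two groups, convex means that $p_2/p_1$ has a nonvanishing derivative. For analytic densities, twisted means that some three of them are linearly independent.

A *prediction* is any real random variable $f$ defined jointly with $(y,s)$, and its risk is $L(f)=\mathbb E(f-y)^2$. It satisfies *equalized odds* if $f$ and $s$ are independent given $y$. Constants $c,C>0$ may change from line to line. They depend only on the law of $(y,s)$ and, when these have been fixed, on the grid and the noise distribution.

### 3.2 Uniform General Fairness

A *grid* is a set $T=\{0=t_1<\dots<t_{K+1}=1\}$. The *hit rate* of group $q$ on $[a,b)$ is
$$h_q(a,b)=\mathbb P\{f\in[a,b)\mid y\in[a,b),\ s=q\}.$$

**Definition 3.1.** The unfairness of $f$ on $T$ is, as in [9],
$$\mathrm{GF}_T(f)=\frac1{KQ^2}\sum_{k=1}^K\sum_{q,q'=1}^Q\big|h_q(t_k,t_{k+1})-h_{q'}(t_k,t_{k+1})\big| .$$
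Its *uniform unfairness* is $\Gamma(f)=\sup_T\mathrm{GF}_T(f)$. We write $\Gamma_T(f)$ for the maximum of $\mathrm{GF}_{T'}(f)$ over grids $T'\subseteq T$ with at most three bins.

Considering the grid $\{0,a,b,1\}$ shows that, for all $a<b$ in $T$,
$$|h_q(a,b)-h_{q'}(a,b)|\le 2Q^2\,\Gamma_T(f)\le 2Q^2\,\Gamma(f). \tag{3.2}$$
Conversely, $\Gamma(f)$ is at most the supremum of the left side over all intervals and groups.

### 3.3 A Lower Bound from Merging Bins

**Definition 3.2.** Let $v_i=F(t_i)$. The grid $T$ is *rigid at $t_j$* if $v_1,\dots,v_j$ are not collinear, $v_{j+1},\dots,v_{K+1}$ are not collinear, and no conic contains all the $v_i$.

**Lemma 3.3.** *Let $T$ be rigid at $t_j$. Suppose that vectors $D_1,\dots,D_j,U_j,\dots,U_{K+1}\in\mathbb R^Q$ satisfy*
$$D_i+U_k\in\mathbb R\,(v_k-v_i)\qquad\text{whenever } i\le j\le k,\ i<k. \tag{3.3}$$
*Then $D_i=w-\lambda v_i$ and $U_k=\lambda v_k-w$ for some $w\in\mathbb R^Q$ and $\lambda\in\mathbb R$. In particular, $D_j+U_j=0$.*

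*Proof.* Call solutions of the stated form trivial. We may subtract them freely. We first treat all unknowns except $U_j$, calling indices $\le j$ left and indices $>j$ right.

*Case 1: the points lie in a plane.* Modulo the directions of this plane, $D_i+U_k=0$ for all left $i$ and right $k$. After subtracting a trivial solution, we may therefore work in $\mathbb R^2$. Define the affine functions
$$A_i(v)=\det(D_i,v-v_i),\qquad B_k(v)=\det(U_k,v-v_k).$$
Condition (3.3) says that $A_i(v_k)=B_k(v_i)$. Choose three non-collinear right points, with barycentric coordinates $\beta_k$, and let $\Phi(v,v')=\sum_kB_k(v)\beta_k(v')$, summed over these three.

For left $i$, the affine functions $\Phi(v_i,\cdot)$ and $A_i$ agree at the three points, so they are equal. For every right $k$, the functions $\Phi(\cdot,v_k)$ and $B_k$ then agree at all left points, so they are equal too. Hence the polynomial $\Phi(v,v)$, of degree at most two, vanishes at every $v_i$. By rigidity it is zero. Since $\Phi$ is affine in each argument, it must have the antisymmetric form $\det(w-\lambda v,\,v'-v)$. This identifies $D_i$ and $U_k$ as claimed.

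*Case 2: the points do not lie in a plane.* A line coplanar with all three sides of a triangle lies in the plane of the triangle. Otherwise it would meet that plane in at most one projective point, which would belong to all three sides. Thus, if every line through two left points were coplanar with every line through two right points, each left triangle would span the same plane as the right points. This is excluded, so there are skew lines $\Lambda=v_iv_{i'}$ and $\Lambda'=v_kv_{k'}$, with $i,i'$ left and $k,k'$ right.

Write $D_i+U_k=\gamma_{ik}(v_k-v_i)$, and similarly for the other three pairs. The alternating sum of the four left sides is zero. Since the four points are affinely independent, the four coefficients $\gamma$ are equal. After subtracting a trivial solution, $D_i=D_{i'}=U_k=U_{k'}=0$.

By (3.3), each right $U_m$ is now parallel to $\Lambda$, and is zero unless $v_m\in\Lambda$. Likewise, each $D_n$ is parallel to $\Lambda'$, and is zero unless $v_n\in\Lambda'$. Suppose that $v_n\in\Lambda'$, and choose a right point $v_m\notin\Lambda'$. If $v_m\notin\Lambda$, then $D_n$ is parallel to both $\Lambda'$ and $v_m-v_n$, so it is zero. If $v_m\in\Lambda$, then the directions of $\Lambda$, $\Lambda'$ and $v_m-v_n$ are independent, and again $D_n=0$. By symmetry, all right $U_m$ vanish.

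In both cases we may now assume that every $D_i$ is zero. Then $U_j$ is parallel to $v_j-v_i$ for all $i<j$. These vectors are not all parallel, so $U_j=0$. ∎

Let $\mathrm{err}_t(f)=\mathbb P\{f<t\le y\}+\mathbb P\{y<t\le f\}$ be the classification error at threshold $t$. Our first lower bound is the following.

**Theorem 3.4.** *Let $T$ be rigid at $t_j$, and let $r$ be its smallest bin width. Every prediction satisfies*
$$\mathrm{err}_{t_j}(f)\le C\big(\Gamma_T(f)+\mathbb P\{|f-y|>r\}\big)\le C\big(\Gamma_T(f)+L(f)/r^2\big).$$
*The same constant works for all sufficiently small perturbations of $T$. If the label curve is not conic, there is a grid rigid at each $t\in(0,1)$ where $p(t),p'(t)$ are independent, and such points exist.*

*Proof.* Let $D(t)$ and $U(t)$ have coordinates $\mathbb P\{f<t\le y\mid s=q\}$ and $\mathbb P\{y<t\le f\mid s=q\}$. For $a<b$ in $T$,
$$D_q(a)+U_q(b)=(1-h_q(a,b))\,\Delta_q(a,b)+\mathbb P\{f<a,\,y\ge b\mid s=q\}+\mathbb P\{y<a,\,f\ge b\mid s=q\}.$$
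The last two events imply $|f-y|>r$. Put $\eta=\Gamma_T(f)+\mathbb P\{|f-y|>r\}$. By (3.2), $D(a)+U(b)$ is within $C\eta$ of the line $\mathbb R\,\Delta(a,b)$.

Consider the linear map sending the unknowns of (3.3) to the components of $D_i+U_k$ orthogonal to $v_k-v_i$. By Lemma 3.3, its kernel is the $(Q+1)$-dimensional space of trivial solutions. If $\sigma$ is its least nonzero singular value, the family $(D(t_i),U(t_k))$ is within $C\eta/\sigma$ of this kernel. Hence $\|D(t_j)+U(t_j)\|\le C\eta/\sigma$, which gives the first inequality. The second is Markov's inequality.

Under a small perturbation of $T$, the rank of the map cannot decrease, and the trivial solutions persist. So they still form the kernel, and $\sigma$ varies continuously.

Finally, a curve that is not conic is not straight, so $p(t),p'(t)$ are independent at some interior point. For any such $t$, take $0$, $t$, $1$, and three thresholds with non-collinear images on each side of $t$. If the curve is not planar, add four thresholds with non-coplanar images. If it is planar, add thresholds one at a time, each lowering the dimension of the space of quadratics vanishing at the chosen points, until that space is zero. ∎

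Small errors of size $\tau$ contribute about $\tau$ to $\mathrm{err}_t$, but only $\tau^2$ to the risk. The theorem says that a fair model must accompany them with errors larger than a whole bin, at comparable frequency.

### 3.4 A Lower Bound under Equalized Odds

One might expect equalized odds to help, since it removes all dependence on the group at each exact value of the label. For twisted curves, it conflicts sharply with uniform fairness. Below, $\min\{1,\tau^3/\epsilon^2\}$ means $1$ when $\epsilon=0$.

**Theorem 3.5.** *Suppose that the label curve is twisted. There are an interval $J\subset(0,1)$ and $c>0$ with the following property. If $0<\tau\le c$, and $f$ satisfies equalized odds and*
$$\mathbb P\{|f-y|\ge\tau\mid y\in J\}\ge\tfrac12,\qquad \Gamma(f)\le\epsilon\le c\tau,$$
*then $L(f)\ge c\min\{1,\tau^3/\epsilon^2\}$.*

*Proof.* Write $z=|f-y|$, $L=L(f)$ and $h=h_1$. Let $\nu$ be the law of $(y,f)$ when $y$ is uniform and $f$ keeps its conditional law given $y$. Probabilities under $\nu$ and $\mathbb P$ agree up to constant factors.

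*Step 1: a differential identity.* On $\Omega=\{0<a<b<1\}$, let $\nu^+$ be the restriction of $\nu$ in the coordinates $(a,b)=(y,f)$. Let $\nu^-$ be its restriction in the coordinates $(a,b)=(f,y)$. By equalized odds and (3.2),
$$M(a,b):=\int_{[a,b)^2}p(y)\,d\nu=h\Delta+E,\qquad \|E(a,b)\|\le C\epsilon\ell .$$
The domain of integration is $\{a\le\min(y,f),\ \max(y,f)<b\}$. Hence $-\partial_a\partial_bM=p(a)\nu^++p(b)\nu^-$ as distributions on $\Omega$. Denoting derivatives by subscripts, the Leibniz rule gives
$$p(a)\,(\nu^+-h_b)+p(b)\,(\nu^-+h_a)+\Delta\,h_{ab}=-E_{ab}. \tag{3.4}$$

Choose an interior point $t_0$ and three coordinates in which $p,p',p''$ are independent at $t_0$. Keep only these coordinates in (3.4). For $0\le n\le7$ let $J_n=\{t:|t-t_0|\le(8-n)\delta\}$. Take $\delta$ so small that $J_0\subset(0,1)$ and the smooth matrix
$$N(a,b)=\big[\,p(a),\ (p(b)-p(a))/\ell,\ e(a,b)\,\big]$$
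is invertible on $J_0^2$. By Theorem 3.4, we may also assume that
$$\mathrm{err}_t(f)\le C(\epsilon+L)\qquad\text{for all }t\in J_0. \tag{3.5}$$
Set $J=J_7$ and $\rho_1=\delta/4$. By (3.1), solving (3.4) gives
$$\begin{pmatrix}\nu^+-h_b\\ \nu^-+h_a\\ h_{ab}\end{pmatrix}=-\begin{pmatrix}1&-\ell^{-1}&-\frac12\ell^{-2}\\0&\ell^{-1}&-\frac12\ell^{-2}\\0&0&\ell^{-3}\end{pmatrix}N^{-1}E_{ab}.$$
For $\rho\le\rho_1$, let $\zeta$ be a smooth function supported in $J_0^2\cap\{\rho\le\ell\le4\rho\}$, whose derivatives of order $m\le2$ are bounded by $C\rho^{-1-m}$. Its support has area at most $C\rho$, and $\|E\|\le C\epsilon\rho$ there. Integrating by parts twice,
$$|\langle\nu^+-h_b,\zeta\rangle|+|\langle\nu^-+h_a,\zeta\rangle|\le C\epsilon\rho^{-3},\qquad|\langle h_{ab},\zeta\rangle|\le C\epsilon\rho^{-4}. \tag{3.6}$$

Fix a smooth probability density $\eta$ supported in $[1,4]$ and positive on $[2,3]$. Put $\eta_\rho(\ell)=\eta(\ell/\rho)/\rho$ and $\tilde\eta_\rho(\ell)=(\ell/\rho)\,\eta_\rho(\ell)$, so that $\partial_\rho\eta_\rho=-\partial_\ell\tilde\eta_\rho$.

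*Step 2: errors of intermediate size.* Take a smooth $\chi$ with $\mathbf 1_{J_2}\le\chi\le\mathbf 1_{J_1}$, and let $G(\rho)=\langle h_b,\chi(b)\eta_\rho\rangle$. By (3.6) and Markov's inequality,
$$|G'(\rho)|=|\langle h_{ab},\chi(b)\tilde\eta_\rho\rangle|\le C\epsilon\rho^{-4},\qquad G(\rho_1)\le C(L+\epsilon).$$
Integrating and using (3.6) again, we get $\langle\nu^+,\chi(b)\eta_\rho\rangle\le C(L+\epsilon\rho^{-3})$. The same argument with $-h_a$ gives the same bound for $\langle\nu^-,\chi(a)\eta_\rho\rangle$.

In both expressions $\chi$ is evaluated at $f$. If $y\in J_3$ and $z\le3\rho_1$, then $f\in J_2$. Therefore $\mathbb P\{y\in J_3,\ 2\rho\le z\le3\rho\}\le C(\rho L+\epsilon\rho^{-2})$. Summing over geometric scales, and using Markov's inequality for $z>2\rho_1$, we obtain for $\rho\le\rho_1$
$$\begin{aligned}\mathbb P\{y\in J_3,\ \rho\le z\le4\rho\}&\le C(\rho L+\epsilon\rho^{-2}),\\ \mathbb P\{y\in J_3,\ z\ge\rho\}&\le C(L+\epsilon\rho^{-2}).\end{aligned} \tag{3.7}$$

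*Step 3: small errors.* Fix $\rho\le\rho_1/2$, and put $S_n=\mathbb E[z\,\mathbf 1\{z\le\rho,\ y\in J_n\}]$. For $n\in\{3,5\}$, take a smooth $\chi$ with $\mathbf 1_{J_{n+2}}\le\chi\le\mathbf 1_{J_{n+1}}$, and let $W(r)=\langle1-h,\chi(a)\eta_r\rangle$. By (3.6) and (3.7),
$$-W'(r)=\langle h_b,\chi(a)\tilde\eta_r\rangle\le C(L+\epsilon r^{-3})\qquad(r\le\rho_1),$$
so that
$$W(\rho)-W(2\rho)\le C(\rho L+\epsilon\rho^{-2}). \tag{3.8}$$

We now compute $W$ directly from
$$1-h(a,b)=\int\frac{p_1(y)}{\Delta_1(a,b)}\,\mathbf 1\{y\in[a,b),\ f\notin[a,b)\}\,d\nu .$$
For fixed $y$, $f$ and $\ell$, the values of $a$ for which the indicator equals one form a set of length $\min(z,\ell)$. On this set, $\chi(a)p_1(y)/\Delta_1=\chi(y)/\ell+O(1)$. Moreover, for $\ell\le\delta$, both $\chi(a)$ and $\chi(y)$ vanish unless $y\in J_n$. Thus, for $r\in\{\rho,2\rho\}$,
$$W(r)=\iint\chi(y)\,\eta(\theta)\min\Big\{\frac{z}{r\theta},1\Big\}\,d\theta\,d\nu+O\big(S_n+\rho\,\mathbb P\{y\in J_n,\ z>\rho\}\big).$$
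The minimum decreases in $r$. When $z\le\rho$, it drops by at least $z/(8\rho)$ between $r=\rho$ and $r=2\rho$. Together with (3.7) and (3.8), this gives
$$S_{n+2}\le C\big(\rho^2L+\epsilon/\rho+\rho S_n\big).$$
By Fubini's theorem and (3.5), $S_3\le\int_{J_2}\mathrm{err}_t(f)\,dt\le C(\epsilon+L)$. Applying the recursion twice yields $S_7\le C(\rho^2L+\epsilon/\rho)$.

*Step 4: choice of scale.* We have
$$\tfrac12\mathbb P\{y\in J\}\le\mathbb P\{y\in J,\ z>\rho\}+\frac{S_7}{\tau}\le C\Big(L+\frac{\rho^2L}{\tau}+\frac{\epsilon}{\rho^2}+\frac{\epsilon}{\rho\tau}\Big).$$
Replacing $\epsilon$ by $\max\{\epsilon,\tau^2\}$ preserves the hypotheses and does not change the claimed bound, so assume $\epsilon\ge\tau^2$. Take $\rho=B\epsilon/\tau$. The last two terms in parentheses sum to at most $B^{-2}+B^{-1}$, and they can be absorbed into the left side when $B$ is a large constant. For small $c$, we have $\rho\le\rho_1/2$. Hence $L\,(1+B^2\epsilon^2/\tau^3)$ is bounded below by a positive constant. ∎

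At $\epsilon=0$, a global version of the hypothesis gives an exact impossibility result.

**Proposition 3.6.** *Suppose that $p(a),p(b),\Delta(a,b)$ are linearly independent for all $0<a<b<1$. Let $f$ take values in $(0,1)$, with $\mathbb P\{f=y\}=0$. If $f$ satisfies equalized odds and $\Gamma(f)=0$, then $f$ is independent of $y$.*

*Proof.* Now $E=0$, so (3.4) gives $h_{ab}=0$, $\nu^+=h_b$ and $\nu^-=-h_a$ on all of $\Omega$. Hence $h(a,b)=A(b)-B(a)$ almost everywhere, with $A$ and $B$ nondecreasing. For almost every $y$, the conditional law of $f$ is $dA$ above $y$ and $dB$ below $y$. Substituting this into the definition of $M$ gives $M=h\Delta+\int_a^b(B-A)\,p$ almost everywhere. Therefore $A=B$ almost everywhere, and the conditional law does not depend on $y$. ∎

## 4 Fair Models with Noisy Features

We now specialize to the feature $x=y+\tau\xi$, with $0<\tau\le1$. The noise $\xi$ is independent of $(y,s)$, and has a symmetric density $\varphi$ and finite variance. An *aware* model is a randomized real-valued function of $(x,s)$. A *blind* model is a randomized real-valued function of $x$ alone, and so it satisfies equalized odds.

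We first check that a single grid costs only a constant factor.

**Proposition 4.1.** *For every fixed grid $T$ and all small $\tau$, some aware model has $\mathrm{GF}_T(f)=0$ and $L(f)\le C\tau^2$.*

*Proof.* Let $f_0=x$ and $f_k=x-R\tau\,\mathbf 1\{t_k\le x<t_k+R\tau\}$ for $1\le k\le K$, where $R\tau$ is less than every bin width. Let $m_q(f)\in\mathbb R^K$ be the vector of miss rates $1-h_q$ on the bins.

In each group, $x$ and $y$ fall on opposite sides of a given point with probability at most $C\tau$. Moreover, passing from $f_0$ to $f_k$ can increase the miss rate only in bin $k$. With constants independent of $R$, it follows that
$$\frac{m_q(f_0)}{R\tau}=O(R^{-1}),\qquad\frac{m_q(f_k)}{R\tau}=\frac{p_q(t_k)}{\Delta_q(t_k,t_{k+1})}\,\mathbf e_k+O(R^{-1}+R\tau),$$
where $\mathbf e_k$ is the $k$th basis vector. For each $q$, the origin and the $K$ leading terms span a simplex. For a small fixed $\theta>0$, all these simplices contain $(\theta,\dots,\theta)$ in their interior. Take $R$ large and then $\tau$ small. In each group, some mixture of $f_0,\dots,f_K$ has all miss rates equal to $\theta R\tau$. Its risk is $O(R^2\tau^2)$. ∎

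The next construction matches Theorem 3.5. It cancels the leading disparity caused by the noise by adding rare large errors, whose distribution has a hole around zero.

**Proposition 4.2.** *The model $f=x$ has $\Gamma(f)\le C\tau$. For every $\rho\in[\sqrt\tau,1]$, some blind model has $\Gamma(f)\le C\tau\rho$ and $L(f)\le C\tau/\rho^2$.*

*Proof.* Fix $[a,b)$. For $0\le z\le\ell$, the prediction $y\pm z$ with a uniform random sign has miss rate
$$\mu_q(z)=\frac{F_q(a+z)-F_q(a)+F_q(b)-F_q(b-z)}{2\Delta_q(a,b)}.$$
For $z\ge\ell$, the miss rate is $\mu_q(z)=1$. On $[0,\ell]$ we have $\mu_q(z)+\mu_q(\ell-z)=1$ and $|\mu_q''|\le C$, uniformly in the interval. So $g=\mu_q-\mu_{q'}$ vanishes at $0$ and on $[\ell,\infty)$, and
$$\int_0^\infty g=0,\qquad|g'(0)|\le C\ell,\qquad|g(z)-g'(0)z|\le Cz^2\quad(z\ge0).$$
If $f-y$ is symmetric and independent of $(y,s)$, the two hit rates differ by $|\mathbb E\,g(|f-y|)|$. This proves the first claim.

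Let $f=x+V$, where $V$ is independent, with law proportional to $\delta_0+\kappa\mathbf 1\{\rho<|v|\le2\}\,dv$, and
$$\kappa=\frac{\mathbb E|\tau\xi|}{\int_{-\rho}^{\rho}\mathbb E|v+\tau\xi|\,dv}\le\frac{C\tau}{\rho^2}\le C .$$
Then $L(f)\le C(\tau^2+\kappa)$. Multiplied by the normalizing constant, which is at least one, $\mathbb E\,g(|f-y|)$ equals
$$\Big[\mathbb E\,g(|\tau\xi|)-\kappa\int_{-\rho}^{\rho}\mathbb E\,g(|v+\tau\xi|)\,dv\Big]+\kappa\,\mathbb E\int_{-2}^2g(|v+\tau\xi|)\,dv .$$
In the bracket, the linear terms cancel, leaving $O(\tau^2+\kappa\rho^3)$. The last integral is bounded, and it vanishes when $|\tau\xi|\le1$. So the last term is $O(\tau^2)$ by Chebyshev's inequality. The total is $O(\tau\rho)$. ∎

For exact fairness on every grid, we take Laplace noise, $\varphi(t)=e^{-|t|}/2$.

**Lemma 4.3.** *Let $k(y,\cdot)$, $y\in[0,1]$, be probability densities with respect to a common measure. Suppose that they are $C^2$ in $y$, with $\tau|k_y|\le k$ and $\tau^2|k_{yy}|\le k$. For Laplace noise, some randomized function of $x$ has conditional density $k(y,\cdot)$ given $y$.*

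*Proof.* Given $x$, sample from
$$k^*(x,\cdot)=\begin{cases}(k-\tau k_y)(0,\cdot),&x<0,\\ (k-\tau^2k_{yy})(x,\cdot),&0\le x\le1,\\ (k+\tau k_y)(1,\cdot),&x>1.\end{cases}$$
These functions are nonnegative. They integrate to one, because the bound $k(y,\cdot)\le e^{1/\tau}k(0,\cdot)$ justifies differentiating $\int k=1$. An antiderivative of $(k-\tau^2k_{yy})e^{\pm x/\tau}$ is $\pm\tau(k\mp\tau k_y)e^{\pm x/\tau}$. So the integrals of $k^*(x,\cdot)e^{-|x-y|/\tau}/(2\tau)$ over $x<y$ and $x>y$ are $\frac12(k-\tau k_y)(y,\cdot)$ and $\frac12(k+\tau k_y)(y,\cdot)$. Their sum is $k(y,\cdot)$. ∎

**Theorem 4.4.** *For Laplace noise and all small $\tau$, there is a model with $\Gamma(f)=0$ which is*

1. *blind with $L(f)\le C\tau^2$, if the label curve is conic;*
2. *aware with $L(f)\le C\tau$, for every label curve;*
3. *blind with $L(f)\le C\tau$, if the label curve is convex.*

*Proof.* We may reparametrize labels and predictions by a smooth increasing diffeomorphism $u$ of $[0,1]$, extended by the identity outside. This preserves $\Gamma$ and changes the risk by a bounded factor. We keep the notation $p,\Delta,e$ in the new coordinate, and write $v$ for the prediction.

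Put $\sigma=R\tau\le1$. If $R$ is a large constant, the chain rule shows that Lemma 4.3 applies to every kernel satisfying
$$\sigma|k_u|\le4k,\qquad\sigma^2|k_{uu}|\le4k. \tag{4.1}$$
One such kernel is $w(v-u)$, where $w(z)=\operatorname{sech}^2(z/\sigma)/(2\sigma)$. Its risk is $O(\sigma^2)$.

*Part 1.* We use this kernel. If the curve is straight, all densities are equal and the kernel is fair. Otherwise the conic is nondegenerate, since the curve has no corners. The curve is then an affine image of an arc of $(\cos\theta,\sin\theta)$, $(\cosh\theta,\sinh\theta)$ or $(\theta,\theta^2)$. Take $u$ to be an affine function of $\theta$. Then $p''=\lambda p$ for a real constant $\lambda$, and hence
$$p(m+z)+p(m-z)=2\cosh(\sqrt\lambda\,z)\,p(m).$$
For an interval $I$ with midpoint $m$, the function $u\mapsto\int_Iw(v-u)\,dv$ is symmetric about $m$. So the numerator and denominator of the hit rate each equal $p_q(m)$ times a quantity independent of $q$.

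*Parts 2 and 3.* Let $H(\ell)=(\sigma/\ell)\log\cosh(\ell/\sigma)$, so that $H(0)=0$ and $\ell H''+2H'=2w$. Let $g(\ell)=\ell^3H''(\ell)$. With $t=\ell/\sigma$,
$$g(\ell)=\sigma\big(t^2\operatorname{sech}^2t-2t\tanh t+2\log\cosh t\big).$$
Thus $g$ is even, and $\sigma^n|g^{(n)}|\le C\sigma$ for $n\le2$. By (3.1),
$$-\partial_a\partial_b\big[H(\ell)\Delta\big]=H''\Delta+H'\,\big(p(a)+p(b)\big)=w(\ell)\big(p(a)+p(b)\big)+g(\ell)\,e(a,b). \tag{4.2}$$

Suppose that smooth functions $r_q$ on $[0,1]^2$ satisfy
$$p_q(a)\,r_q(a,b)+p_q(b)\,r_q(b,a)=e_q(a,b), \tag{4.3}$$
and put $\psi_q(u,v)=g(v-u)\,r_q(u,v)$. Then
$$\iint_{[a,b)^2}p_q(u)\big[w(v-u)+\psi_q(u,v)\big]\,dv\,du=H(\ell)\,\Delta_q(a,b).$$
Indeed, the two sides have the same mixed derivative by (4.2) and (4.3), and both vanish on the diagonal together with their first derivatives.

Choose a constant $B$ with $\sigma^n|\partial_u^n\psi_q|\le B\sigma$ for $n\le2$. In group $q$, use the conditional law
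$$\frac1{1+4B\sigma}\Big[w(v-u)\,dv+\big(2B\sigma+\psi_q(u,v)\big)\mathbf 1_{[0,1)}(v)\,dv+\Big(2B\sigma-\int_0^1\psi_q(u,v')\,dv'\Big)\delta_{-1}\Big].$$
This is a probability kernel. Its two added coefficients are at least $B\sigma$, so it satisfies (4.1). Its risk is $O(\sigma)$, and its hit rate on $[a,b)$ is $(H(\ell)+2B\sigma\ell)/(1+4B\sigma)$ in every group.

It remains to solve (4.3). For Part 2, take $r_q(a,b)=e_q(a,b)/(2p_q(a))$.

For Part 3, we need a solution independent of $q$. Compute determinants in the plane of the curve, and take $du/dy$ proportional to $|\det(p,p')|^{1/3}$. In the new coordinate, $\det(p,p')$ is a nonzero constant, so $\det(p,p'')=0$. By Cramer's rule, (4.3) is solved off the diagonal by
$$r(a,b)=\frac{\det(e(a,b),p(b))}{\det(p(a),p(b))}.$$
The numerator and denominator vanish on the diagonal, so each is $b-a$ times a smooth function. For the denominator this function has no zeros, because $p/p_1$ moves along a line with nonzero speed. Hence $r$ extends smoothly to $[0,1]^2$. ∎

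We can now combine the upper and lower bounds.

**Theorem 4.5.** *There are $c,C>0$ such that the following holds for all small $\tau$. Consider the infimum of $L(f)$ subject to $\Gamma(f)\le\epsilon$, over aware or over blind models. If $\epsilon\ge C\tau$, it has order $\tau^2$. If $0\le\epsilon\le c\tau$, its order is given by the table.*

| Label curve | Aware models | Blind models |
|---|---|---|
| conic | $\tau^2$ (†) | $\tau^2$ (†) |
| convex, not conic | $\tau$ (†) | $\tau$ (†) |
| twisted | $\tau$ (†) | $\min\{1,\tau^3/\epsilon^2\}$ |

*In entries marked (†), the upper bound assumes Laplace noise. All other bounds hold for every noise allowed in this section. The aware entry $\tau$ (†) holds for every curve that is not conic.*

*Proof.* Theorem 4.4 gives the upper bounds marked (†). For $\epsilon\ge C\tau$, use $f=x$. For $C\tau^{3/2}\le\epsilon\le C\tau$, use Proposition 4.2 with $\rho=\epsilon/(C\tau)$. For smaller $\epsilon$, use the constant model $f=1/2$, which has $\Gamma(f)=0$.

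For the lower bounds, choose $\theta>0$ with $\int\min\{\varphi(v),\varphi(v+\theta)\}\,dv\ge1/2$. Fix $t\in(0,1)$, and pair each label $y\in[t,t+\theta\tau)$ with $y-\theta\tau$. In each group, the conditional probabilities of misclassifying these two labels at threshold $t$ sum to at least $1/2$. Hence every model has $\mathrm{err}_t(f)\ge c\tau$, uniformly for $t\in[\theta\tau,1-\theta\tau]$.

Integrating over $t$ gives $\mathbb E|f-y|\ge c\tau$, and so $L(f)\ge c\tau^2$. If the curve is not conic, Theorem 3.4 gives $\tau\le C(\epsilon+L(f))$. Thus $L(f)\ge c\tau$ when $\epsilon/\tau$ is small enough.

Finally, let $M>0$ and $\theta'>0$. If $|\xi|\le M$ and $\varphi(\xi)\le M$, then $x\in[-M,1+M]$, and the joint density of $(x,y)$ is at most $CM/\tau$. Integrating first over $y$, every blind model satisfies
$$\mathbb P\{|f-y|<\theta'\tau\}\le\mathbb P\{|\xi|>M\}+\mathbb P\{\varphi(\xi)>M\}+CM(1+2M)\,\theta'.$$
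Taking $M$ large and then $\theta'$ small makes this at most $\frac12\mathbb P\{y\in J\}$. Theorem 3.5, applied with $\theta'\tau$ in place of $\tau$, gives the last entry. ∎

## 5 Examples and Discussion

### 5.1 Label Distributions

Let $p_1,p_2,p_3$ be proportional to $1$, $1+y$ and $(1+y)^2$. These three densities already realize every row of the table.

- Groups 1 and 2 trace a parabola, so their curve is conic.
- Groups 1 and 3 trace an affine image of $(z,z^3)$, $1\le z\le2$, which is convex. By Descartes' rule of signs, a line meets this arc in at most two points and a conic in at most five. Hence *every* grid with at least five bins is rigid at $t_3$. Fairness on its coarsenings alone forces risk of order at least $\tau$.
- The three groups together trace a twisted curve.

With Laplace noise, the best blind model that is exactly fair on every grid therefore has risk of order $\tau^2$, $\tau$ and $1$, respectively.

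Three Gaussians with a common variance and distinct means, truncated to $[0,1]$, also give a twisted curve. Both this triple and the polynomial triple satisfy the hypothesis of Proposition 3.6. Indeed, a nontrivial combination of the densities that vanishes at $a$ and $b$ and integrates to zero over $[a,b]$ would have three zeros. In both families it can have at most two.

### 5.2 Convex Relaxations

To obtain a convex problem, [9] replaces hit rates by bin averages of the linear loss $f-y$. Its kernel estimator compares bin averages of $f$ itself. The next result covers both constraints.

**Proposition 5.1.** *Suppose that $p(t)$ and $F(t)$ are linearly independent for almost every $t$, as holds for analytic densities that are not all equal. Let $Z$ be integrable. Then $\mathbb E[Z\mid y\in I,\ s=q]$ is independent of $q$ for every interval $I$ if and only if $\mathbb E[Z\mid y,s]$ is almost surely constant.*

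*Proof.* Sufficiency is clear. For necessity, shrinking the intervals shows that $\mathbb E[Z\mid y,s]=m(y)$ for a single function $m$. The intervals $[0,t)$ give $\int_0^tm\,p=\gamma(t)F(t)$, where the scalar $\gamma$ is locally absolutely continuous on $(0,1]$. Differentiating, $(m-\gamma)p=\gamma'F$ almost everywhere. Independence gives $\gamma'=0$ and $m=\gamma$ almost everywhere. ∎

With $Z=f-y$, the constraint holds on every grid for $f=x$, whose risk has order $\tau^2$. With $Z=f$, it forces $L(f)\ge\operatorname{Var}(y)$. For non-conic analytic densities and Laplace noise, exact uniform fairness of aware models costs order $\tau$. So, when imposed on every grid, the two relaxations misjudge this cost in opposite directions, each by a factor of order $1/\tau$.

## 6 Conclusion and Future Work

For smooth positive label densities, we have shown that general fairness cannot usually be made independent of the grid without changing the order of the risk. With Laplace noise, the exceptions are exactly the conic label curves. For twisted curves, blind models face the trade-off $\min\{1,\tau^3/\epsilon^2\}$ whenever $\epsilon\le c\tau$.

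Our constants depend on the label distributions and may be large, so numerical values for realistic grids would be useful. We have not determined the blind rate for curves that are neither conic, convex nor twisted, where we only have the lower bound of order $\tau$. It also remains open whether Theorem 4.4 extends to Gaussian noise, and how the upper bounds change when predictions must stay in $[0,1]$.
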